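\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}

\title{Locally extendable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph process places its vertices at the atoms of a simple point process and joins them independently according to a connection kernel $W$. Rinke and Weber proved that, for mixed Poisson and mixed binomial vertex processes, the graph in a bounded window, given that it has $n$ vertices, is distributed as the first $n$ vertices of an infinite exchangeable graph that does not depend on $n$. We call this property \textit{local extendability} and ask when it holds, keeping their assumption that a nontrivial window can contain any positive number of vertices. We first classify the vertex processes for which it holds with every kernel. Apart from the event that the whole graph is a single vertex, they are the mixed Poisson and mixed binomial processes together with a second family of finite, heavy-tailed processes of \textit{Sibuya type}. The second family realises every infinite exchangeable graph law, whereas the first realises only the ergodic ones. We then prove a converse for a single kernel. If the vertex counts have all moments and are determined by them, and $W$ is not essentially constant, then local extendability forces the first family. For this it suffices that the probabilities of one edge and of two disjoint edges do not depend on $n$. One edge alone does not suffice.
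\end{abstract}

\vspace{0.2cm}
\noindent\textbf{Keywords:} Random graphs, exchangeable arrays, random connection models, mixed Poisson processes, Sibuya processes

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C80, 60G09; secondary 60G55, 62E10.

\section{Introduction}

A sparse infinite graph with at least one edge cannot have a jointly exchangeable adjacency matrix. Exchangeability can nevertheless survive in each bounded part of the graph. \citet{RW} make this precise for \textit{graph processes}, in which the vertices are the atoms of a point process $\nu$ on a latent space $S$ and each pair $x,y$ is joined independently with probability $W(x,y)$.

Their main result, Theorem~21, assumes that $\nu$ is a mixed Poisson or mixed binomial process. Under a support condition on the vertex counts, it attaches to each nontrivial bounded window $B$ an infinite jointly exchangeable matrix $A^B$. Given that $B$ contains $n$ vertices, their adjacency matrix is distributed as the leading $n\times n$ block of $A^B$. The essential point is that one matrix serves for all $n$: the number of vertices in a window says nothing about how a sample of them is connected. We call this conclusion \textit{local extendability}.

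The hypothesis of that theorem concerns the latent locations, while its conclusion concerns only adjacency matrices. This leaves two questions. Which point processes give local extendability for all kernels? And if it holds for just one kernel, what can be said about the point process? The second question is harder, because the graph may hide much of the information in the locations. For a constant kernel it hides all of it.

Under the same support condition, we answer the first question completely, and the answer contains a family not covered by \citet{RW}. We answer the second under a moment condition. In that setting constant kernels are the only exception: any other measurable kernel detects a departure from the mixed Poisson and mixed binomial class, unless the departure occurs only when the whole graph is a single vertex.

\subsection{Contributions}

All results assume the support condition \eqref{CondSupport}, which is needed for the conditional laws above to be defined. We say that $\nu$ is of \textit{Poisson type} if $\one\{\nu(S)\ge2\}\,\nu$ is a mixed Poisson or mixed binomial process.

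\begin{enumerate}[label=(\roman*)]
\item \textbf{The exact class of vertex processes.} Local extendability holds for every kernel if and only if $\nu$ is of Poisson type or of \textit{Sibuya type} (Theorem~\ref{ThmAll}). In the latter case $\pbb(\nu(S)=n)$ is proportional to $\Gamma(n-\gamma)/n!$ for $n\ge2$ and some $\gamma\in(0,2)$, and the vertices are sampled from a \emph{random} probability measure. No moment assumption is made.

\item \textbf{Non-ergodic local laws.} For processes of Sibuya type we identify $A^B$ as an explicit mixture of graphon models. Every infinite jointly exchangeable adjacency matrix arises in this way (Corollary~\ref{CorUniversal}). The matrices obtained by \citet{RW} are always ergodic.

\item \textbf{A converse for a single kernel.} Let all counts $\nu(B)$ have finite moments of every order, and let $W$ not be essentially constant. If, in each window, the probabilities of one edge and of two disjoint edges do not depend on the number of vertices, then all factorial moment measures of order at least two are of product form. If the counts are also determined by their moments, then this condition, local extendability, and Poisson type are equivalent (Theorem~\ref{ThmOne}). We assume neither continuity of $W$ nor the existence of correlation functions.

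\item \textbf{Applications and sharpness.} Determinacy is not needed for Cox processes or for stationary ergodic processes with all moments (Corollary~\ref{CorCox}). An example with exponential moments shows that the condition on two disjoint edges cannot be dropped (Example~\ref{ExOneEdge}).
\end{enumerate}

\subsection{Literature}

The closest work is \citet{RW}. Besides the theorem described above, they show that $A^B$ is a graphon model (Proposition~23) and characterise the graph processes whose \emph{locations} are i.i.d.\ in every window (Proposition~10). The latter rests on the classical description of mixed Poisson and mixed binomial processes; see \citet{Nawrotzki} and \citet[Chapter~3]{Kallenberg}. Those characterisations start from the law of the locations, whereas ours start from the laws of the graphs. The representation of infinite exchangeable matrices is due to \citet{Hoover} and \citet{Aldous}; \citet{DJ} relate it to graphons and describe the ergodic laws.

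Consistency across sample sizes has been studied for several other network models. \citet{SR} characterise it for exponential families, \citet{SS} construct projective sparse latent position models from Poisson processes, and \citet{BCCV} characterise graphex processes by their behaviour under vertex sampling.

Sibuya point processes of index at most one were introduced by \citet{DMZ} as the clusters of thinning-stable point processes, where mixtures over the sampling measure also appear. The count distributions in our second family are those that \citet{ALW} identify as the nondegenerate fixed points of thinning followed by conditioning on at least two points. Thus these distributions and their thinning invariance are known. What we add is their role in local exchangeability and the proof that there are no further cases. In the appendix we extend an almost-everywhere identity to repeated points, an idea developed in general form by \citet{Petrov}; we prove the instance that we need.

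\subsection{Outline}

Section~\ref{SecGraph} fixes the setting and shows that consistency in windows passes to independent thinnings. Section~\ref{SecAll} gives the classification for all kernels and the resulting local representations. Section~\ref{SecOne} treats a single kernel. Section~\ref{SecApp} applies the result to Cox processes, stationary processes and threshold models, and shows that one edge is not enough. The proof of a lemma on four-point identities is deferred to the appendix.

\section{Graph Processes}\label{SecGraph}

This section defines local extendability for an arbitrary vertex process. It then replaces windows by $[0,1]$-valued functions, which can be varied continuously. Both classification results start from that replacement.

\subsection{Foundations}

Let $(S,d)$ be a complete separable metric space. A \textit{window} is a bounded Borel subset of $S$. Throughout, $\nu$ is a simple point process on $S$ that is finite on windows and not almost surely zero. A \textit{connection kernel} is a symmetric Borel function $W:S^2\to[0,1]$. The \textit{graph process} $\xi$ directed by $\nu$ and connected by $W$ has the atoms of $\nu$ as vertices; given $\nu$, distinct vertices $x,y$ are joined independently with probability $W(x,y)$.

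A window $B$ is \textit{nontrivial} if $\pbb(\nu(B)>0)>0$. We always assume the support condition of \citet[Definition~20]{RW}:
\begin{equation}\tag{S}\label{CondSupport}
\pbb(\nu(B)=n)>0\qquad\text{for every nontrivial window $B$ and every $n\ge1$.}
\end{equation}
A singleton cannot contain two atoms, so \eqref{CondSupport} implies that $\nu$ has no fixed atoms.

For a nontrivial window $B$, condition on $\nu(B)=n$ and list the vertices in $B$ in uniformly random order. We write $\pi_{B,n}$ for the law of this list and $A^{B,n}$ for its adjacency matrix. For an infinite matrix $A$, let $A[n]\coloneqq(A_{ij})_{i,j\le n}$.

\begin{definition}
A graph process is \emph{locally extendable} if for every nontrivial window $B$ there is an infinite jointly exchangeable matrix $A^B$ such that $A^{B,n}\overset{d}{=}A^B[n]$ for all $n\ge1$.
\end{definition}

The law of $A^B$ is then unique. \citet{RW} use enumerations in which the locations are i.i.d. Relabelling such an enumeration uniformly at random does not change its law, so its adjacency matrix is distributed as $A^{B,n}$. Their Theorem~21 therefore says that mixed Poisson and mixed binomial graph processes satisfying \eqref{CondSupport} are locally extendable.

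Here a \textit{mixed binomial process} is a sum $\sum_{i\le N}\delta_{X_i}$ with $(X_i)$ i.i.d.\ and $N<\infty$ independent of $(X_i)$. A \textit{mixed Poisson process} is conditionally Poisson, with a random multiple of a fixed locally finite measure as intensity. We use the following fact.

\begin{lemma}[{\citealp[Theorems~3.4 and~3.7]{Kallenberg}}]\label{LemKallenberg}
A point process is mixed Poisson or mixed binomial if and only if its restriction to every window is mixed binomial.
\end{lemma}

\subsection{From windows to thinnings}

Call a bounded Borel function $g$ on $S^m$ \textit{count-free} if, for every nontrivial window $B$, the integral $\int g(x_1,\dots,x_m)\,\pi_{B,n}(dx)$ is the same for all $n\ge m$. For a simple graph $F$ on $\{1,\dots,m\}$, put
\[
W_F(x_1,\dots,x_m)\coloneqq\prod_{\{i,j\}\in e(F)}W(x_i,x_j).
\]
Its integral against $\pi_{B,n}$ is the probability that $A^{B,n}$ contains all edges of $F$. Hence every $W_F$ is count-free when $\xi$ is locally extendable.

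Let $h:S\to[0,1]$ be Borel with bounded support. The thinning $\nu_h$ retains each atom $x$ of $\nu$ independently with probability $h(x)$. For $n\ge m$ and a finite configuration $\zeta$, let $g_n(\zeta)$ be the average of $g$ over the ordered $m$-tuples of distinct points of $\zeta$ if $\zeta$ has exactly $n$ points, and zero otherwise. Set
\[
I_n(g;h)\coloneqq\ebb[g_n(\nu_h)],\qquad Z_n(h)\coloneqq\pbb(\nu_h(S)=n).
\]

\begin{lemma}\label{LemThinning}
If $g$ is a count-free function on $S^m$, then for all such $h$ and all $n\ge m$,
\begin{equation}\label{EqThinning}
I_n(g;h)\,Z_m(h)=I_m(g;h)\,Z_n(h).
\end{equation}
\end{lemma}

\begin{proof}
For indicators of nontrivial windows this is the definition, and for trivial windows both sides vanish. In general, let $h$ vanish outside the window $B$. Choose successively finer finite Borel partitions $\Dcal_j$ of $B$ that together separate points, such that $h$ varies by at most $1/j$ on each cell of $\Dcal_j$. Form a random window $B_j$ by including each cell $D\in\Dcal_j$ independently with probability $\inf_Dh$. Let $\nu'$ be a copy of $\nu$, with $\nu$, $\nu'$ and $B_j$ independent. Applying \eqref{EqThinning} to each possible value of $B_j$ gives
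\[
\ebb\bigl[g_n(\nu|_{B_j})\one\{\nu'(B_j)=m\}-g_m(\nu|_{B_j})\one\{\nu'(B_j)=n\}\bigr]=0.
\]
As there are no fixed atoms, $\nu$ and $\nu'$ almost surely share no atom. Given $(\nu,\nu')$, their finitely many atoms in $B$ thus lie in distinct cells for large $j$. They then belong to $B_j$ independently, with probabilities that converge to the values of $h$. Bounded convergence yields \eqref{EqThinning}.
\end{proof}

\section{Exchangeability for All Kernels}\label{SecAll}

We now determine the vertex processes that are locally extendable whatever the kernel. There are two families. After the classification we describe the exchangeable matrices produced by the second one.

\subsection{Processes of Poisson and Sibuya type}

\begin{definition}
The process $\nu$ is of \emph{Poisson type} if $\one\{\nu(S)\ge2\}\,\nu$ is a mixed Poisson or mixed binomial process. It is of \emph{Sibuya type} if $\nu(S)<\infty$ almost surely and there are $\gamma\in(0,2)$, $c>0$ and a random probability measure $\Theta$ on $S$ such that
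\begin{equation}\label{EqSibuya}
\pbb(\nu(S)=n)=c\,\frac{\Gamma(n-\gamma)}{n!},\qquad \pi_{S,n}=\ebb[\Theta^{\otimes n}],\qquad n\ge2.
\end{equation}
\end{definition}

Here $\pi_{S,n}$ is defined as for windows. The event $\{\nu(S)=1\}$ has to be left free, since a graph with one vertex reveals nothing about its location. Mixed Poisson and mixed binomial processes are of Poisson type.

Processes of Sibuya type exist for every $\gamma\in(0,2)$ and every almost surely diffuse $\Theta$. Indeed, $\Gamma(n-\gamma)/n!\sim n^{-1-\gamma}$ is summable. Take $c$ small, give the remaining mass to $n=1$, and sample the resulting number of points from an independent $\Theta$. This process is simple and satisfies \eqref{CondSupport}. It is not of Poisson type unless $\Theta$ is almost surely constant, because otherwise $\ebb[\Theta^{\otimes2}]$ is not a product measure.

\begin{theorem}\label{ThmAll}
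Let $\nu$ satisfy \eqref{CondSupport}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every graph process directed by $\nu$ is locally extendable.
\item Every graph process directed by $\nu$ with a kernel of the form $W(x,y)=f(x)f(y)$, for a Borel function $f:S\to[0,1]$, is locally extendable.
\item The process $\nu$ is of Poisson type or of Sibuya type.
\end{enumerate}
\end{theorem}

The proof uses a local description of the first family.

\begin{lemma}\label{LemPoissonType}
The process $\nu$ is of Poisson type if and only if for every nontrivial window $B$ there is a probability measure $\mu_B$ with $\pi_{B,n}=\mu_B^{\otimes n}$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Let $\nu^\circ\coloneqq\one\{\nu(S)\ge2\}\,\nu$. For $n\ge2$ the events $\{\nu(B)=n\}$ and $\{\nu^\circ(B)=n\}$ coincide, and $\nu=\nu^\circ$ on them. Necessity thus follows from Lemma~\ref{LemKallenberg}.

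For sufficiency, fix a nontrivial $B$ and windows $B_j\uparrow S$ containing it. On the event $\{\nu(B_j)\ge2,\ \nu(B)=n\}$, where $n\ge1$, the randomly ordered atoms in $B$ are i.i.d.\ with law $\mu_{B_j}(\,\cdot\mid B)$. The case $n=2$ shows that this law is $\mu_B$. As $j\to\infty$, the events increase to $\{\nu^\circ(B)=n\}$. So $\nu^\circ|_B$ is mixed binomial, and Lemma~\ref{LemKallenberg} applies.
\end{proof}

We also record how mixtures behave under restriction. Let $B$ be a nontrivial window, or $B=S$ if $\nu$ is finite. Suppose that $\pi_{B,n}=\ebb[\Theta^{\otimes n}]$ for all $n\ge2$, and put $q_n\coloneqq\pbb(\nu(B)=n)$. For a nontrivial window $C\subseteq B$ and $n\ge2$,
\begin{equation}\label{EqRestriction}
\pbb(\nu(C)=n)\,\pi_{C,n}=\ebb\bigl[z_n(\Theta(C))\,\Theta(\,\cdot\mid C)^{\otimes n}\bigr],
\qquad z_n(p)\coloneqq\sum_{k\ge n}q_k\binom knp^n(1-p)^{k-n},
\end{equation}
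where the integrand is zero if $\Theta(C)=0$. If $q_k=c\,\Gamma(k-\gamma)/k!$ for $k\ge2$, the binomial series gives
\begin{equation}\label{EqScaling}
z_n(p)=\frac{c\,p^n}{n!}\sum_{j\ge0}\frac{\Gamma(n-\gamma+j)}{j!}(1-p)^j=p^\gamma q_n,\qquad 0<p\le1.
\end{equation}
This is the thinning invariance studied by \citet{ALW}.

\begin{proof}[Proof of Theorem~\ref{ThmAll}]
Assume (iii). We claim that each nontrivial window $B$ carries a random probability measure $\Theta_B$ with
\begin{equation}\label{EqMixture}
\pi_{B,n}=\ebb[\Theta_B^{\otimes n}],\qquad n\ge2.
\end{equation}
For Poisson type this is Lemma~\ref{LemPoissonType}. For Sibuya type, \eqref{EqRestriction} and \eqref{EqScaling} give \eqref{EqMixture} with the law of $\Theta_B$ defined by
\begin{equation}\label{EqTilt}
\ebb[\varphi(\Theta_B)]=\frac{\ebb\bigl[\Theta(B)^\gamma\,\varphi(\Theta(\,\cdot\mid B))\bigr]}{\ebb[\Theta(B)^\gamma]}
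\end{equation}
for bounded measurable $\varphi$. The denominator is positive because $\pbb(\nu(B)=2)>0$. Now let $X_1,X_2,\dots$ be conditionally i.i.d.\ with law $\Theta_B$, and let $U_{ij}=U_{ji}$ be independent uniform variables on $[0,1]$. Then
\begin{equation}\label{EqLocalMatrix}
A^B_{ij}\coloneqq\one\{i\ne j\}\,\one\{U_{ij}\le W(X_i,X_j)\}
\end{equation}
is jointly exchangeable, and $A^B[n]\overset d=A^{B,n}$ for $n\ge2$. For $n=1$ both matrices are zero. This proves (i), and (i) clearly implies (ii).

Assume (ii). For $m\ge2$ and Borel $g:S\to[0,1]$, take $f=g^{1/(m-1)}$ and let $F$ be the complete graph on $m$ vertices. Then $W_F=g^{\otimes m}$ is count-free. By polarisation, a symmetric measure is determined by its integrals of such functions. Hence the laws $(\pi_{B,n})_{n\ge2}$ are projective, and every bounded Borel function on $S^m$, $m\ge2$, is count-free. The theorems of Kolmogorov and de Finetti give \eqref{EqMixture}. If every $\Theta_B$ is almost surely constant, then $\nu$ is of Poisson type by Lemma~\ref{LemPoissonType}.

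Otherwise, fix $B$ with $\Theta_B$ nonconstant, and a Borel set $C\subseteq B$ such that $Y\coloneqq\Theta_B(C)$ has positive variance. Apply Lemma~\ref{LemThinning} with $g(x_1,x_2)=\one_C(x_1)$ and $h=\one_B-t\one_C$, where $0\le t\le1/2$. A point drawn from $\Theta_B$ is retained with probability $1-tY$. If retained, it lies in $C$ with probability $(1-t)Y/(1-tY)$. Consequently,
\[
\frac{I_n(g;h)}{Z_n(h)}=\frac{\ebb\bigl[z_n(1-tY)\,(1-t)Y/(1-tY)\bigr]}{\ebb[z_n(1-tY)]}
\]
does not depend on $n\ge2$. The function $z_n$ is analytic on $|1-p|<1$, with $z_n(1)=q_n>0$ and $z_n'(1)=nq_n-(n+1)q_{n+1}$. The right derivative of the last display at $t=0$ is therefore
\[
-\ebb[Y(1-Y)]-\Bigl(n-(n+1)\frac{q_{n+1}}{q_n}\Bigr)\Var(Y).
\]
It follows that $n-(n+1)q_{n+1}/q_n$ equals a constant $\gamma$ for $n\ge2$. The case $n=2$ gives $\gamma<2$. Solving the recursion shows that $q_n$ is proportional to $\Gamma(n-\gamma)/n!$ for $n\ge2$, and summability gives $\gamma>0$.

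It remains to pass to $S$. Let $B_j\uparrow S$ be windows containing $B$. By \eqref{EqRestriction}, each $\Theta_{B_j}$ is nonconstant, since otherwise $\pi_{B,2}$ would be a product measure. So the preceding argument applies to $B_j$. By \eqref{EqRestriction} and \eqref{EqScaling}, the law of $\nu(B_j)$ given $\nu(B_j)\ge2$ is the same as for $B$. Since $\nu(B_j)\uparrow\nu(S)$, it is also the law of $\nu(S)$ given $\nu(S)\ge2$. Thus $\nu$ is finite and the first part of \eqref{EqSibuya} holds. In particular $\pbb(\nu|_{B_j}=\nu)\to1$, so $\pi_{B_j,n}\to\pi_{S,n}$ in total variation for $n\ge2$. The limits are again projective, and de Finetti's theorem gives the second part of \eqref{EqSibuya}.
\end{proof}

In particular, an almost surely infinite process satisfying \eqref{CondSupport} is locally extendable for all kernels if and only if it is mixed Poisson.

\subsection{Aldous--Hoover--Kallenberg representations}

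For Poisson type, $\Theta_B$ is deterministic and \eqref{EqLocalMatrix} is the local graphon model of \citet{RW}. For Sibuya type it is a mixture of graphon models, and \eqref{EqTilt} describes how the mixing law changes with the window. There is no restriction on the mixtures that occur.

\begin{corollary}\label{CorUniversal}
For every infinite jointly exchangeable adjacency matrix $A$ there is a locally extendable graph process on $S=[0,1]^2$, satisfying \eqref{CondSupport}, with $A^S\overset d=A$.
\end{corollary}

\begin{proof}
By the representation theorem of \citet{Hoover} and \citet{Aldous}, we may take $A_{ij}=\one\{U_{ij}\le w(U_\emptyset,U_i,U_j)\}$ for $i\ne j$. Here the $U$'s are independent and uniform, and $w:[0,1]^3\to[0,1]$ is Borel and symmetric in its last two arguments. Let $\nu$ be of Sibuya type with $\Theta=\delta_{U_\emptyset}\otimes\Leb$, and set
\[
W\bigl((u_0,u),(v_0,v)\bigr)\coloneqq\one\{u_0=v_0\}\,w(u_0,u,v).
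\]
By \eqref{EqTilt} we have $\Theta_S\overset d=\Theta$, so \eqref{EqLocalMatrix} has the law of $A$.
\end{proof}

\section{Exchangeability for a Single Kernel}\label{SecOne}

The proof of Theorem~\ref{ThmAll} recovers the law of the locations by varying the kernel. We now fix the kernel and vary only the window. Consistency then becomes a system of polynomial identities between the moment measures of $\nu$, which we solve by divisibility arguments.

Let $\nu^{(n)}$ be the counting measure on ordered $n$-tuples of distinct atoms of $\nu$, and let $\alpha_n\coloneqq\ebb[\nu^{(n)}]$ be the $n$-th \textit{factorial moment measure}. An $\alpha_2$-null set almost surely contains no pair of distinct atoms. Hence every two-dimensional marginal of $\alpha_n$ is absolutely continuous with respect to $\alpha_2$.

We call $W$ \textit{essentially constant} if it is $\alpha_2$-a.e.\ constant. In that case each $A^{B,n}$ is an Erd\H{o}s--R\'enyi graph with the same edge probability, and $\xi$ is locally extendable for any $\nu$.

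\begin{theorem}\label{ThmOne}
Let $\nu$ satisfy \eqref{CondSupport}, with $\ebb[\nu(B)^n]<\infty$ for all windows $B$ and all $n$. Let $\xi$ be directed by $\nu$ and connected by a kernel $W$ that is not essentially constant. Then each of the following statements implies the next.
\begin{enumerate}[label=(\roman*)]
\item The process $\nu$ is of Poisson type.
\item The graph process $\xi$ is locally extendable.
\item For every nontrivial window $B$, the probability $\pbb(A^{B,n}_{12}=1)$ does not depend on $n\ge2$, and $\pbb(A^{B,n}_{12}=A^{B,n}_{34}=1)$ does not depend on $n\ge4$.
\item There are a locally finite measure $\mu$ and constants $\kappa_n>0$ such that $\alpha_n=\kappa_n\mu^{\otimes n}$ for all $n\ge2$.
\end{enumerate}
If the law of every count $\nu(B)$ is determined by its moments among laws on $\rbb$, then all four statements are equivalent.
\end{theorem}

The last hypothesis holds whenever each count has a finite exponential moment. Some moment assumption is necessary: for every $p<2$, Theorem~\ref{ThmAll} provides processes with $\ebb[\nu(S)^p]<\infty$ that satisfy (ii) for all kernels but violate (i).

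The main task is to derive (iv) from (iii). Until the proof of the theorem we assume its standing hypotheses and (iii). We fix a window $B$ such that $W$ is not $\alpha_2$-a.e.\ constant on $B^2$, as holds for all sufficiently large balls, and we restrict each $\alpha_n$ to $B^n$.

\subsection{Two polynomial identities}

Let $H$ be the vector space of bounded real Borel functions on $B$. A \textit{form} of degree $n$ is a map $P(h)=\int h^{\otimes n}\,d\rho$ on $H$, where $\rho$ is a finite signed measure on $B^n$. By polarisation, $P$ determines the symmetrisation of $\rho$, which we call the measure of $P$. Products of forms are forms.

If a product of two forms vanishes identically on a subspace of $H$, then so does one of the factors. Otherwise we could restrict to the span of two vectors and obtain two nonzero real polynomials with zero product. In particular, nonzero forms can be cancelled. Also, forms that agree on $\{h:1/2\le h\le1\}$ agree on $H$, as one sees by restricting to lines. Below, ``vanishes on'' always means ``vanishes identically on''.

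Let $P_n$, $P_n^W$ and $P_n^{WW}$ be the forms given by
\[
\alpha_n,\qquad W(x_1,x_2)\,\alpha_n(dx),\qquad W(x_1,x_2)W(x_3,x_4)\,\alpha_n(dx),
\]
respectively. Abbreviate $Q\coloneqq P_2$ and $Q_W\coloneqq P_2^W$. By \eqref{CondSupport}, $P_n(h)>0$ whenever $h>0$ on $B$.

\begin{lemma}\label{LemIdentities}
We have
\begin{align}
Q\,P_n^W&=Q_W\,P_n\qquad(n\ge2),\label{EqEdge}\\
Q^2P_4^{WW}&=Q_W^2\,P_4.\label{EqTwoEdges}
\end{align}
\end{lemma}

\begin{proof}
Fix $h\in H$ with $1/2\le h\le1$, extended by zero outside $B$. For bounded $g$ on $S^m$, $n\ge m$ and $0<s\le1$,
\[
\frac{n!}{s^n}\,I_n(g;sh)=\ebb\int g(x_1,\dots,x_m)\prod_{i\le n}h(x_i)\prod_{y}(1-sh(y))\,\nu^{(n)}(dx),
\]
where $y$ runs over the atoms other than $x_1,\dots,x_n$. As $s\downarrow0$, this tends to $\int g\,h^{\otimes n}\,d\alpha_n$ by dominated convergence. By (iii), both $W(x_1,x_2)$ and $W(x_1,x_2)W(x_3,x_4)$ are count-free. Lemma~\ref{LemThinning} thus gives \eqref{EqEdge}, as well as
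\begin{equation}\label{EqTwoEdgesN}
P_n^{WW}(h)/P_n(h)=P_4^{WW}(h)/P_4(h),\qquad n\ge4.
\end{equation}

For a tuple $x$, let $\overline W(x)$ be the average of $W(x_i,x_j)$ over $i\ne j$. Identity \eqref{EqEdge} says that the signed measure $(\overline W(x)-W(y))\,\alpha_n(dx)\,\alpha_2(dy)$ on $B^{n+2}$ has zero symmetrisation. Let $X$ and $Y$ be independent with laws $h^{\otimes n}\alpha_n/P_n(h)$ and $h^{\otimes2}\alpha_2/Q(h)$. Then
\[
\ebb\bigl[(\overline W(X)-W(Y))\,\Psi(X,Y)\bigr]=0
\]
for every bounded Borel $\Psi$ that is symmetric in all $n+2$ points. The choice $\Psi=1$ gives $\ebb[\overline W(X)]=\ebb[W(Y)]=Q_W(h)/Q(h)$. Next choose $\Psi=\overline W(X,Y)$. The pairs that involve a point of $Y$ make up a proportion at most $4/n$ of all pairs, so $|\Psi-\overline W(X)|\le4/n$. Therefore
\[
\Var(\overline W(X))=\ebb\bigl[(\overline W(X)-W(Y))\,\overline W(X)\bigr]\le4/n.
\]
Two independent uniform pairs from $\{1,\dots,n\}$ overlap with probability at most $4/n$. Hence $\ebb[\overline W(X)^2]$ is within $4/n$ of $P_n^{WW}(h)/P_n(h)$. With \eqref{EqTwoEdgesN}, this gives
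\[
\Bigl|\frac{P_4^{WW}(h)}{P_4(h)}-\frac{Q_W(h)^2}{Q(h)^2}\Bigr|\le\frac8n.
\]
Letting $n\to\infty$ proves \eqref{EqTwoEdges}.
\end{proof}

Identity \eqref{EqTwoEdges} says that two disjoint edges are independent. This is the simplest instance of the ergodicity criterion for exchangeable graphs \citep{DJ}, and here it is a consequence of the moment assumption.

We need some rules for linear factors. If $P$ is a form with measure $\rho$, let $TP$ be the form with measure $\sum_{i\ne j}W(x_i,x_j)\,\rho(dx)$. Thus $TP_n=n(n-1)P_n^W$.

\begin{lemma}\label{LemDivision}
Let $\lambda$ be a probability measure on $B$, and let $L$ and $J$ be the forms given by $\lambda$ and $W\lambda^{\otimes2}$.
\begin{enumerate}[label=(\alph*)]
\item Every nonzero form of degree $n$ equals $L^rR$, where $0\le r\le n$ and $R$ is a form that does not vanish on $\ker L$.
\item For every form $R$ and $r\ge0$ there is a form $R'$ with
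$L^2\,T(L^rR)=L^r\bigl(r(r-1)JR+LR'\bigr)$.
\item If $J$ vanishes on $\ker L$, then $W(x,y)=w(x)+w(y)$ holds $\lambda^{\otimes2}$-a.e.\ for some $w\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ vanishes on $\ker L$, then $P(h)=P(h)-P(h-L(h)\one_B)$. Expanding the right side shows that $P$ is $L$ times a form. Iteration gives (a).

For (b), let $\rho$ be the measure of $R$. The multiplier $\sum_{i\ne j}W(x_i,x_j)$ is symmetric, so we may apply it to $\lambda^{\otimes r}\otimes\rho$ without symmetrising. The terms with $i,j\le r$ contribute $r(r-1)L^{r-2}JR$. Every other term retains at least $r-1$ factors $L$.

For (c), expand $J(h-L(h)\one_B)=0$. This gives $J(h)=2L(h)\int wh\,d\lambda$ with $w(x)=\int W(x,y)\,\lambda(dy)-J(\one_B)/2$. Now compare the measures of the two sides.
\end{proof}

\subsection{The second moment measure}

The central step is the following.

\begin{proposition}\label{PropSquare}
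On $B^2$, the measure $\alpha_2$ is a positive multiple of $\lambda^{\otimes2}$ for some probability measure $\lambda$.
\end{proposition}

One case of the proof leads to an identity on four points. The set $\{1,2,3,4\}$ has three pairings $\sigma=\{\{i,j\},\{k,l\}\}$. For a symmetric measure $\alpha$ on $B^2$ and $t\in\rbb$, put
\[
\alpha^\sigma(dx)\coloneqq\alpha(dx_i,dx_j)\,\alpha(dx_k,dx_l),\qquad
V_\sigma(x)\coloneqq(W(x_i,x_j)-t)(W(x_k,x_l)-t).
\]

\begin{lemma}\label{LemFourPoint}
Let $\alpha$ be a symmetric probability measure on $B^2$ whose marginal $\eta$ satisfies $\eta^{\otimes2}\ll\alpha$, and let $W$ be any connection kernel. Suppose that, for every $t\in\rbb$,
\begin{equation}\label{EqFourPoint}
\Bigl(\sum_\sigma V_\sigma\Bigr)\Bigl(\sum_\sigma\alpha^\sigma\Bigr)=3\sum_\sigma V_\sigma\,\alpha^\sigma
\end{equation}
as signed measures on $B^4$. Then $\alpha=\eta^{\otimes2}$, or $W$ is $\alpha$-a.e.\ constant.
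\end{lemma}

The lemma is proved in the appendix.

\begin{proof}[Proof of Proposition~\ref{PropSquare}]
On the step functions of a finite Borel partition of $B$, a form is a homogeneous real polynomial in finitely many variables. Step functions are uniformly dense in $H$, so these restrictions determine the form. By the choice of $B$, there is a partition $\Dcal_0$ on which $Q_W$ is not a multiple of $Q$. On each refinement of $\Dcal_0$, the greatest common divisor of $Q$ and $Q_W$ therefore has degree zero or one. A common factor remains a common factor of the same degree on any coarser partition, because it is homogeneous and nonzero at $\one_B$.

\smallskip
\emph{Case 1: $Q$ and $Q_W$ are coprime on some partition.} They are then coprime on all its refinements. By \eqref{EqTwoEdges} and unique factorisation, $Q^2$ divides $P_4$ on each of these. Both have degree four, so $P_4=\kappa Q^2$ on $H$, where $\kappa=P_4(\one_B)/Q(\one_B)^2>0$. Lemma~\ref{LemIdentities} now gives $P_4^W=\kappa QQ_W$ and $P_4^{WW}=\kappa Q_W^2$. Hence
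\begin{equation}\label{EqShifted}
P_4^{WW}-2tP_4^W+t^2P_4=\kappa(Q_W-tQ)^2,\qquad t\in\rbb.
\end{equation}
Let $\alpha$ be $\alpha_2$ normalised to a probability measure, with marginal $\eta$. The identity $P_4=\kappa Q^2$ says that $\alpha_4=\frac13\alpha_4(B^4)\sum_\sigma\alpha^\sigma$. Comparing the measures of the two sides of \eqref{EqShifted} thus gives \eqref{EqFourPoint}. Moreover, the $(x_1,x_2)$-marginal of $\alpha_4$ dominates a positive multiple of $\eta^{\otimes2}$ and is absolutely continuous with respect to $\alpha_2$. So $\eta^{\otimes2}\ll\alpha$, and Lemma~\ref{LemFourPoint} yields $\alpha=\eta^{\otimes2}$.

\smallskip
\emph{Case 2: the greatest common divisor is linear on every refinement of $\Dcal_0$.} Call it $L'$, and write
\[
Q=LL',\qquad Q_W=ML',
\]
normalised so that $L(\one_B)=1$. These factorisations are compatible under refinement, so $L$, $L'$ and $M$ are linear functionals on all step functions. On the convex set of strictly positive step functions we have $Q>0$ and $0\le Q_W\le Q$. Hence $L,L'>0$ and $0\le M\le L$ there, and the weak inequalities extend to nonnegative step functions. Polarisation gives, for Borel $C\subseteq B$,
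\[
2\alpha_2(C\times B)=L(\one_C)L'(\one_B)+L'(\one_C).
\]
All three functionals are therefore dominated by a finite measure, and so are given by measures. If $\alpha_2(C\times B)>0$, then $C$ is nontrivial, and $L(\one_C)L'(\one_C)=Q(\one_C)>0$ by \eqref{CondSupport}. Thus the measures of $L$ and $L'$ have the same null sets. Write the measures of $L$, $L'$, $M$ as $\lambda$, $v\lambda$, $u\lambda$, with $v>0$.

After cancelling $L'$, Lemma~\ref{LemIdentities} reads
\[
L\,TP_4=12MP_4,\qquad L^2P_4^{WW}=M^2P_4.
\]
Write $P_4=L^rR$ as in Lemma~\ref{LemDivision}(a). The form $M$ is not a multiple of $L$, so $M^2R$ does not vanish on $\ker L$. The second identity therefore forces $r\ge2$. The first identity and Lemma~\ref{LemDivision}(b) give
\[
r(r-1)JR+LR'=12LMR.
\]
So $J$ vanishes on $\ker L$, and $W(x,y)=w(x)+w(y)$ holds $\lambda^{\otimes2}$-a.e.\ by Lemma~\ref{LemDivision}(c). The function $w$ is not $\lambda$-a.e.\ constant, since $\alpha_2\ll\lambda^{\otimes2}$.

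The measure $\alpha_2$ has density $(v(x)+v(y))/2$ with respect to $\lambda^{\otimes2}$. Comparing densities in $Q_W=ML'$ gives
\[
(w(x)+w(y))(v(x)+v(y))=u(x)v(y)+u(y)v(x)\qquad\lambda^{\otimes2}\text{-a.e.}
\]
By continuity, this polynomial relation holds for any two points in the support of the law of $(u,v,w)$ under $\lambda$, including two equal points. As $v>0$, we obtain $u=2w$ almost everywhere. The relation then becomes
\[
(w(x)-w(y))(v(x)-v(y))=0.
\]
The support contains two points with different $w$-coordinates, and these must share their $v$-coordinate. Any other point differs in $w$ from at least one of the two, so it has the same $v$-coordinate as well. Hence $v$ is constant, and $\alpha_2=v\lambda^{\otimes2}$.
\end{proof}

\subsection{Higher moments and the law of the vertex process}

\begin{proof}[Proof of Theorem~\ref{ThmOne}]
Statement (i) implies (ii) by Theorem~\ref{ThmAll}, and (ii) implies (iii) by definition.

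Assume (iii), fix $B$ as above, and take $\lambda$ from Proposition~\ref{PropSquare}. With $L$ and $J$ as in Lemma~\ref{LemDivision}, identity \eqref{EqEdge} becomes
\begin{equation}\label{EqEdgeProduct}
L^2\,TP_n=n(n-1)JP_n,\qquad n\ge2.
\end{equation}
Write $P_n=L^rR$ as in Lemma~\ref{LemDivision}(a). We show that $r=n$. By part (b) of that lemma, $\bigl(n(n-1)-r(r-1)\bigr)JR$ vanishes on $\ker L$. This gives $r=n$ unless $J$ vanishes on $\ker L$.

In that remaining case, $W(x,y)=w(x)+w(y)$ holds $\alpha_2$-a.e.\ on $B^2$, and $w$ is not $\lambda$-a.e.\ constant. Then $J=2LK$, where $K(h)\coloneqq\int wh\,d\lambda$ does not vanish on $\ker L$. Let $T'$ multiply the measure of a form by $\sum_iw(x_i)$. This operator obeys the product rule, with $T'L=K$, and $TP_n=2(n-1)T'P_n$. So \eqref{EqEdgeProduct} gives $L\,T'P_n=nKP_n$, that is,
\[
(n-r)KR=L\,T'R.
\]
Restricting to $\ker L$ again gives $r=n$.

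Thus $\alpha_n$ is a positive multiple of $\lambda^{\otimes n}$ on $B^n$ for every $n\ge2$. Rescale $\lambda$ to the measure $\mu$ on $B$ with $\alpha_2=\mu^{\otimes2}$. The measures and constants obtained for larger and larger balls are then compatible, which proves (iv).

Finally, assume (iv) and determinacy. Fix a nontrivial window $B$, put $N\coloneqq\nu(B)$, and let $n\ge2$. For Borel $C\subseteq B^n$ and $j\ge0$,
\[
\ebb\bigl[(N-n)(N-n-1)\cdots(N-n-j+1)\,\nu^{(n)}(C)\bigr]=\alpha_{n+j}(C\times B^j).
\]
So for every polynomial $p$, the signed measure $C\mapsto\ebb[p(N)\nu^{(n)}(C)]$ is a multiple of $\mu^{\otimes n}$ on $B^n$. By a theorem of M.~Riesz, polynomials are dense in $L^2$ of any law on $\rbb$ that is determined by its moments \citep[Section~2.3]{Akhiezer}. Choose polynomials $p_k$ with $p_k(N)\to\one\{N=n\}$ in $L^2$. Since $\nu^{(n)}(C)\le N^n$, the Cauchy--Schwarz inequality gives
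\[
\ebb[p_k(N)\nu^{(n)}(C)]\longrightarrow\ebb[\one\{N=n\}\nu^{(n)}(C)]=n!\,\pbb(N=n)\,\pi_{B,n}(C).
\]
Hence $\pi_{B,n}=\mu(\,\cdot\mid B)^{\otimes n}$, and (i) follows from Lemma~\ref{LemPoissonType}.
\end{proof}

Even without determinacy, the local laws are those of a Poisson graph process.

\begin{corollary}\label{CorGraphon}
Let $\nu$ satisfy \eqref{CondSupport} and have counts with finite moments of every order, and let $W$ not be essentially constant. If $\xi$ is locally extendable, then there is a locally finite measure $\mu$ such that each $A^B$ has the law of \eqref{EqLocalMatrix} with $X_1,X_2,\dots$ i.i.d.\ according to $\mu(\,\cdot\mid B)$.
\end{corollary}

\begin{proof}
Take $\mu$ from Theorem~\ref{ThmOne}(iv), and let $F$ be a graph on $\{1,\dots,m\}$ with $m\ge2$. The normalised restriction of $\alpha_m$ to $B^m$ equals $\mu(\,\cdot\mid B)^{\otimes m}$. It is also a mixture of the $m$-dimensional marginals of $\pi_{B,n}$, $n\ge m$. So $A^B$ contains all edges of $F$ with probability $\int W_F\,d\mu(\,\cdot\mid B)^{\otimes m}$. These probabilities determine the law of $A^B$ by inclusion--exclusion.
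\end{proof}

\section{Applications}\label{SecApp}

We first remove the determinacy assumption for two standard classes of vertex processes. We then treat the threshold model, the principal example of \citet{RW}, and close with an example on the sharpness of Theorem~\ref{ThmOne}(iii).

\subsection{Cox processes and stationary processes}

\begin{corollary}\label{CorCox}
Let $\nu$ satisfy \eqref{CondSupport} and have counts with finite moments of every order, and let $W$ not be essentially constant.
\begin{enumerate}[label=(\alph*)]
\item If $\nu$ is a Cox process, then $\xi$ is locally extendable if and only if $\nu$ is mixed Poisson.
\item If $\nu$ is stationary and ergodic on $\rbb^d$, then $\xi$ is locally extendable if and only if $\nu$ is Poisson.
\end{enumerate}
\end{corollary}

\begin{proof}
Only necessity needs proof, so assume Theorem~\ref{ThmOne}(iv). In (a), let $\Lambda$ be the random intensity measure. Then $\ebb[\Lambda^{\otimes2}]=\kappa_2\mu^{\otimes2}$, and so
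\[
\ebb\bigl[(\Lambda(C)\mu(B)-\Lambda(B)\mu(C))^2\bigr]=0
\]
for all windows $B$ and $C$. Using a countable generating ring of windows, we see that $\Lambda$ is almost surely a multiple of $\mu$.

In (b), stationarity makes $\mu$ translation invariant. Thus $\alpha_n=c_n\Leb^{\otimes n}$ for all $n\ge1$, where $c_1$ is the intensity. The variables $\nu([0,r)^d)/r^d$, $r=1,2,\dots$, are bounded in every $L^p$ by Minkowski's inequality. They converge to $c_1$ in $L^1$ by the mean ergodic theorem \citep[Chapter~8]{LP}, and hence in every $L^p$. It follows that $c_n=\alpha_n(([0,r)^d)^n)/r^{dn}\to c_1^n$. Every count therefore has the moments of a Poisson law, and so is Poisson distributed. Now Theorem~\ref{ThmOne} shows that $\nu$ is of Poisson type. As it is almost surely infinite and has Poisson counts, it is a Poisson process.
\end{proof}

\subsection{Threshold models}

The threshold kernel $W(x,y)=\one\{d(x,y)\le t\}$, $t>0$, is defined on any latent metric space, in particular on a complete connected Riemannian manifold.

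\begin{corollary}
Let $\nu$ satisfy \eqref{CondSupport} and be almost surely infinite, and let every count $\nu(B)$ have a finite exponential moment. Then the threshold graph process directed by $\nu$ is locally extendable if and only if $\nu$ is mixed Poisson.
\end{corollary}

\begin{proof}
By separability, some nontrivial window has diameter at most $t$. By \eqref{CondSupport}, it contains two atoms with positive probability. Since $\nu$ is infinite but finite on windows, it also has atoms at distance greater than $t$. So $W$ is not essentially constant, and Theorem~\ref{ThmOne} applies. An almost surely infinite process of Poisson type is mixed Poisson.
\end{proof}

\subsection{One edge is not enough}

\begin{example}\label{ExOneEdge}
Let $S=[0,2]$ be divided into $S_1=[0,1)$ and $S_2=[1,2]$, and let $W=\one_{S_2\times S_2}$. Consider
\[
G(s_1,s_2)\coloneqq2-\sqrt{11/4-s_1/2-s_1^2/4-s_2}.
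\]
All Taylor coefficients of $G$ at the origin are positive, the series converges beyond $(1,1)$, and $G(1,1)=1$. So $G$ is the generating function of a pair of counts with full support and finite exponential moments. Place these numbers of independent uniform points in $S_1$ and $S_2$. The resulting process $\nu$ satisfies \eqref{CondSupport}.

Let $B$ be a nontrivial window, with $a\coloneqq\Leb(B\cap S_1)$ and $b\coloneqq\Leb(B\cap S_2)$. Put $N\coloneqq\nu(B)$ and $N_2\coloneqq\nu(B\cap S_2)$. The two counts in $B$ have generating function $G(1-a+as_1,1-b+bs_2)$. With $R(s)\coloneqq1+(a+b)(1-s)-a^2(1-s)^2/4$, differentiation gives
\[
\ebb[N_2(N_2-1)s^{N-2}]=\frac{b^2}{4R(s)^{3/2}},\qquad
\ebb[N(N-1)s^{N-2}]=\frac{(a+b)^2+a^2}{4R(s)^{3/2}}.
\]
Comparing coefficients, we find
\[
\pbb(A^{B,n}_{12}=1)=\frac{b^2}{(a+b)^2+a^2}\qquad\text{for all }n\ge2.
\]
On the other hand, $\alpha_2(B^2)=((a+b)^2+a^2)/4$ is not the square of a linear function of $(a,b)$. Thus the first half of Theorem~\ref{ThmOne}(iii) holds, but (iv) fails, and the graph process is not locally extendable.
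\end{example}

\section{Conclusion}

Under the support condition, the vertex processes that yield local exchangeable matrices for every kernel are exactly those of Poisson type and those of Sibuya type. The second family extends the theorem of \citet{RW} from graphon models to arbitrary mixtures of them. When the counts have all moments and are determined by them, the answer is also complete for each kernel separately: a graph process is locally extendable if and only if its kernel is essentially constant or its vertex process is of Poisson type.

Two questions about a single kernel are not settled here. We do not know whether determinacy can be removed from Theorem~\ref{ThmOne} outside the classes of Corollary~\ref{CorCox}, although Corollary~\ref{CorGraphon} identifies the local laws without it. Nor do we know whether, when some moments are infinite, a particular nonconstant kernel can be locally extendable over a process of neither type.

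\section{Appendix}

\subsection{Proof of Lemma~\ref{LemFourPoint}}

\begin{proof}[Proof of Lemma~\ref{LemFourPoint}]
Suppose that $W$ is not $\alpha$-a.e.\ constant. We show that $\alpha=\eta^{\otimes2}$. All identities below are polynomial in $t$, so the exceptional null sets can be chosen independently of $t$.

\smallskip
\emph{Step 1: $\alpha$ has no singular part.} Suppose that $\alpha(D)>0=\eta^{\otimes2}(D)$ for some Borel set $D\subseteq B^2$, and restrict \eqref{EqFourPoint} to $\{(x_1,x_2)\in D\}$. For the two pairings that separate $1$ from $2$, the pair $(x_1,x_2)$ has law $\eta^{\otimes2}$ under $\alpha^\sigma$. These two measures thus drop out. So for $\alpha$-a.e.\ $(x_1,x_2)\in D$, for $\alpha$-a.e.\ $(y,z)$ and for all $t$,
\begin{multline*}
(W(x_1,y)-t)(W(x_2,z)-t)+(W(x_1,z)-t)(W(x_2,y)-t)\\
=2(W(x_1,x_2)-t)(W(y,z)-t).
\end{multline*}
Comparing coefficients of $t$ for one such $(x_1,x_2)$ shows that $W(y,z)=w(y)+w(z)$ for some $w\in H$. This holds $\alpha$-a.e., and hence $\eta^{\otimes2}$-a.e.

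Now take any such $(x_1,x_2)$, set $t=W(x_1,x_2)$, and put $f_i\coloneqq W(x_i,\cdot)-t$. Integrating the display against $h^{\otimes2}\eta^{\otimes2}$ gives $\int f_1h\,d\eta\cdot\int f_2h\,d\eta=0$ for all $h\in H$. So $f_1$ or $f_2$ is zero $\eta$-a.e. Since $\alpha$ has marginal $\eta$, the points $x$ for which $W(x,\cdot)$ is $\eta$-a.e.\ constant form a set of positive $\eta$-measure. By Fubini's theorem, $w$ is then $\eta$-a.e.\ constant. This makes $W$ constant $\alpha$-a.e., a contradiction.

Consequently $\alpha=a\,\eta^{\otimes2}$ for a symmetric density $a$. As $\eta^{\otimes2}\ll\alpha$, we may take $0<a<\infty$ everywhere.

\smallskip
\emph{Step 2: adding a diagonal.} Let $X_1,X_2,\dots$ be i.i.d.\ with law $\eta$. For $i\ne j$, put $a_{ij}\coloneqq a(X_i,X_j)$ and $W_{ij}\coloneqq W(X_i,X_j)$. For a pairing $\sigma=\{\{i,j\},\{k,l\}\}$ of four distinct indices, write $a_\sigma\coloneqq a_{ij}a_{kl}$ and $V_\sigma\coloneqq(W_{ij}-t)(W_{kl}-t)$. Almost surely, the following three statements hold.
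\begin{enumerate}[label=(\alph*)]
\item For any four distinct indices and all $t$, we have $\sum_{\{\sigma,\tau\}}(a_\sigma-a_\tau)(V_\sigma-V_\tau)=0$, the sum running over the three pairs of distinct pairings.
\item The numbers $W_{ij}$, $i\ne j$, are not all equal, even after finitely many indices are removed.
\item For each $i$ there is a sequence $j_r\to\infty$ with $(a_{j_rl},W_{j_rl})\to(a_{il},W_{il})$ for every $l\ne i$.
\end{enumerate}
Statement (a) is a rearrangement of \eqref{EqFourPoint}. Statement (b) holds because $W_{12},W_{34},\dots$ are i.i.d.\ and nondegenerate. For (c), fix a finite set $\Lambda$ of indices not containing $i$. Given $(X_l)_{l\in\Lambda}$, the vectors $(a_{jl},W_{jl})_{l\in\Lambda}$ with $j\notin\Lambda$ are i.i.d. Almost surely, each term of an i.i.d.\ sequence in Euclidean space is a subsequential limit of that sequence. A diagonal argument over $\Lambda$ gives (c).

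Fix an outcome satisfying (a)--(c). For each $i$, pass to a subsequence in (c) along which $(a_{ij_r},W_{ij_r})$ converges in $[0,\infty]\times[0,1]$, and denote the limit by $(a_{ii},W_{ii})$. Let $i,k,l$ be distinct. Apply (a) to $i,j_r,k,l$, divide by $1+a_{ij_r}$, and let $r\to\infty$. The two pairings that separate $i$ from $j_r$ have the same limits, so we obtain
\begin{equation}\label{EqRule}
a_{ii}a_{kl}=a_{ik}a_{il}\qquad\text{or}\qquad\{W_{ii},W_{kl}\}=\{W_{ik},W_{il}\}\text{ as multisets}.
\end{equation}
We refer to this as the rule at $i$.

If $a_{ii}=\infty$, the second alternative holds for all distinct $k,l\ne i$. Then $W_{ik}=W_{ii}$ for all but at most one $k$. It follows that $W_{kl}=W_{ii}$ once $i$ and that index are removed, contrary to (b). Hence every $a_{ii}$ is finite. We may now let $l$ in \eqref{EqRule} run through the sequence attached to $k$. This gives, for $i\ne k$,
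\begin{equation}\label{EqRuleTwo}
a_{ii}a_{kk}=a_{ik}^2\qquad\text{or}\qquad W_{ii}=W_{kk}=W_{ik}.
\end{equation}

\smallskip
\emph{Step 3: the density is constant.} Call a pair of distinct indices $i,k$ \textit{bad} if $a_{ii}a_{kk}\ne a_{ik}^2$. Suppose that $i,k$ is bad. By \eqref{EqRuleTwo}, $W_{ii}=W_{kk}=W_{ik}\eqqcolon c$. We claim that $W_{il}=W_{kl}=c$ for every other index $l$.

If $W_{il}\ne W_{kl}$, the rules at $i$ and at $k$ give $a_{ii}a_{kl}=a_{ik}a_{il}$ and $a_{kk}a_{il}=a_{ik}a_{kl}$. Their product contradicts badness. If $W_{il}=W_{kl}\ne c$, then \eqref{EqRuleTwo} and the rule at $l$ give
\[
a_{ii}a_{ll}=a_{il}^2,\qquad a_{kk}a_{ll}=a_{kl}^2,\qquad a_{ll}a_{ik}=a_{il}a_{kl}.
\]
These imply $a_{ll}>0$ and $a_{ii}a_{kk}=a_{ik}^2$, again a contradiction. This proves the claim. In particular, any index that belongs to a bad pair has a constant row in $(W_{ij})$.

By (b), there are distinct $l,m\notin\{i,k\}$ with $W_{lm}\ne c$. As $W_{li}=W_{mi}=c$, neither $l$ nor $m$ has a constant row, so neither belongs to a bad pair. Therefore
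\[
a_{il}a_{km}=a_{im}a_{kl}=\sqrt{a_{ii}a_{kk}}\;a_{lm}.
\]
Statement (a) for $i,k,l,m$ now reduces to
\[
2\bigl(a_{ik}-\sqrt{a_{ii}a_{kk}}\bigr)\,a_{lm}\,(c-t)(W_{lm}-c)=0\qquad\text{for all }t,
\]
which is impossible for a bad pair.

Thus no pair is bad, and $a_{12}a_{34}=a_{13}a_{24}$ almost surely. Integrate over $X_3$ and $X_4$, using that $\int a(x,y)\,\eta(dy)=1$ for $\eta$-a.e.\ $x$. This gives $a_{12}=1$ almost surely, that is, $\alpha=\eta^{\otimes2}$.
\end{proof}

\end{document}
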